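# ATTRACTING CYLINDERS UNDER PIECEWISE CONSTANT CONTROL. THE EXACT EXPONENT OF THE NUMBER OF UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise constant control that tracks an exponentially unstable reference with bounded error must, in general, be updated exponentially often. The exact exponent is found for every known linear plant whose tracking problem is solvable by a linear time-invariant controller, assuming continuous measurement and unrestricted control amplitude. The exact decay exponent of the shortest hold interval is also found. With two inputs, these exponents can already differ by an arbitrarily large factor. The attracting cylinder of a continuous controller remains attracting at either optimal exponent, provided that no exponentially unstable closed-loop eigenvalue is a zero of the plant.

*Keywords:* tracking problem, attracting cylinders, zero-order hold, almost controllability subspaces.

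## 1. Introduction

Peregudin [1] extended the invariant ellipsoid method to tracking and observation by introducing attracting cylinders. The tracking error stays bounded while the state escapes to infinity along the cylinder. The controller in [1] acts continuously. This raises a question that appears not to have been asked: how often must a piecewise constant control be updated to keep the cylinder attracting?

The closest results concern sampled-data regulation. In [2, 3] it is shown that exact intersample tracking requires a continuous-time internal model. In [4] the regulation error of a multirate controller is bounded in terms of the derivative of the steady-state input, which is unbounded in the present problem. Event-triggered regulation to a constant target is studied in [5], and the switching frequency of coupled double integrators under constant disturbances is minimized in [6]. The entropy in [7] counts the control functions needed to stay near a subspace, but not their switchings. These works do not give the update rate required by an exponentially growing reference.

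The aim of this paper is to find that rate, up to a polynomial factor, for a general multivariable plant under the assumptions stated in the abstract. The main tools are Wonham's controlled invariant subspaces [8] and Willems' almost controllability subspaces [9]. Adapting the step to the size of a derivative, and letting knots coalesce, are ideas from spline approximation [10].

The following notation is used: $|\cdot|$ is the Euclidean norm, $\operatorname{dist}$ is the distance to a subspace, and $A^{-1}\mathcal V$ is the preimage of $\mathcal V$. The letter $c$ denotes positive constants that may change from line to line.

## 2. Motivating example

Let $\dot x=u$, $r=e^{\mu t}$ with $\mu>0$, and $z=x-r$. The control $u=\mu r-z$ makes every strip $|z|\le\gamma$ attracting. If instead $u$ is constant on $[t,t+h]$, then
$$z(t)-2z(t+h/2)+z(t+h)=-e^{\mu t}(e^{\mu h/2}-1)^2 .$$
Staying in the strip forces $h\le4\sqrt\gamma\,\mu^{-1}e^{-\mu t/2}$, so the number of updates on $[0,T]$ grows at least as $e^{\mu T/2}$.

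Now consider a plant with two inputs,
$$\dot x_1=x_2+u_1,\qquad \dot x_2=x_3+u_2,\qquad \dot x_3=u_2,\qquad z=x_1-r. \tag{1}$$
Between updates $x_1$ is a cubic polynomial. A cubic can follow $r$ for a time of order $e^{-\mu t/4}$, but its three derivatives must then be reset, and one update supplies only two parameters.

However, a pulse $u_2=v/\varepsilon$ of duration $\varepsilon$ changes $x_3$ by $v$, while its effect on $x_1$ vanishes as $\varepsilon\to0$. Two nearly simultaneous updates therefore reset all three derivatives. The results below show that for (1) the number of updates has exponent $\mu/4$, although the shortest hold interval must decay with exponent at least $\mu/3$.

## 3. Geometric foundations

Consider the system $\dot s=As+Bu$, $z=Ks$, where $s\in\mathbb R^n$, $u\in\mathbb R^m$, $z\in\mathbb R^k$.

**Definition 1.** A control is *held* if it is right-continuous and piecewise constant, with finitely many jumps on each bounded interval. The number of its jumps in $(0,T]$ is denoted by $N(T)$. The smaller of $1$ and the length of the shortest hold interval starting in $[0,T]$ is denoted by $h(T)$.

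Put $p=n+m$, let $\mathcal C$ be the controllable subspace of $(A,B)$, and define
$$\xi=\begin{bmatrix}s\\u\end{bmatrix},\quad \mathbf A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\quad \mathbf K=\begin{bmatrix}K&0\end{bmatrix},\quad \mathcal H=\{0\}\times\mathbb R^m,\quad \mathcal R=\mathcal C\times\mathbb R^m .$$
Under a held control, $\dot\xi=\mathbf A\xi$ between updates, and each update is a jump in $\mathcal H$. The subspace $\mathcal R$ is the smallest $\mathbf A$-invariant subspace containing $\mathcal H$.

The states whose free output vanishes to order $d$ form the subspace
$$\mathcal N_d=\bigcap_{0\le i<d}\ker\mathbf K\mathbf A^i,\qquad \mathcal N_\infty=\mathcal N_p .$$
Next, define
$$\mathcal J_0=\mathcal H,\qquad \mathcal J_{i+1}=\mathcal J_i+(\mathbf A\mathcal J_i\cap\mathcal N_1),\qquad \mathcal J=\mathcal J_n . \tag{2}$$
The sequence stabilizes within $n$ steps, so
$$\mathcal H\subset\mathcal J\subset\mathcal N_1\cap\mathcal R,\qquad (\mathcal J+\mathbf A\mathcal J)\cap\mathcal N_1=\mathcal J. \tag{3}$$
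The $s$-component of $\mathcal J$ is the largest almost controllability subspace in $\ker K$ [9]. The following statement shows that a jump in $\mathcal J$ can be imitated with a number of updates that does not depend on the accuracy.

**Statement 1.** *For every $\varepsilon\in(0,1]$ there are $2^n$ instants $\theta_l\in[0,\varepsilon]$ and linear maps $\Lambda_l:\mathcal J\to\mathcal H$ such that, for all $g\in\mathcal J$ and $t\in[0,1]$,*
$$\Big|\sum_l e^{-\mathbf A\theta_l}\Lambda_lg-g\Big|\le\varepsilon|g|,\qquad \Big|\mathbf K\Big(\sum_{\theta_l\le t}e^{\mathbf A(t-\theta_l)}\Lambda_lg-e^{\mathbf At}g\Big)\Big|\le\varepsilon|g| .$$

Such a group of updates will be called a *burst* of accuracy $\varepsilon$.

Let $\mathcal V(\mathcal M)$ be the largest subspace $\mathcal V\subset\mathcal M$ with $\mathbf A\mathcal V\subset\mathcal V+\mathcal H$. It is computed by the recursion [8]
$$\mathcal V^0=\mathcal M,\qquad \mathcal V^{i+1}=\mathcal M\cap\mathbf A^{-1}(\mathcal V^i+\mathcal H),\qquad \mathcal V(\mathcal M)=\mathcal V^p. \tag{4}$$
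The answer will be expressed through two decreasing chains of $\mathbf A$-invariant subspaces,
$$\mathcal U_d=\mathcal V(\mathcal N_d+\mathcal J)+\mathcal R,\qquad \mathcal U^0_d=\mathcal V(\mathcal N_d)+\mathcal R. \tag{5}$$
To treat them together, let
$$(\mathcal G,\mathcal M_d)=(\mathcal J,\ \mathcal N_d+\mathcal J)\qquad\text{or}\qquad(\mathcal G,\mathcal M_d)=(\mathcal H,\ \mathcal N_d). \tag{6}$$

**Statement 2.** *Let $2\le d\le\infty$ and $\mathcal V=\mathcal V(\mathcal M_d)$. There are linear maps $\Phi:\mathcal V\to\mathcal H$ and $\Pi:\mathcal V\to\mathcal N_d$ such that*
$$(\mathbf A+\Phi)\mathcal V\subset\mathcal V,\qquad (I-\Pi)\mathcal V\subset\mathcal G,\qquad \big(\Pi(\mathbf A+\Phi)-\mathbf A\Pi\big)\mathcal V\subset\mathcal G\cap\mathcal N_{d-1}.$$
*If $\mathcal G\cap\mathcal N_{d-1}\subset\mathcal N_\infty$, then $\mathcal V+\mathcal R=\mathcal N_\infty+\mathcal R$.*

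Statements 1 and 2 are proved in the Appendix.

## 4. Analysis. A lower bound on the number of updates

**Theorem 1.** *Suppose that a held control in the system $\dot s=As+Bu$ gives $|z(t)|\le\gamma$ for all $t\ge0$. Then, for all $T\ge0$ and $1\le d\le p$,*
$$\operatorname{dist}(\xi(T),\mathcal U_d)\le c\gamma\,\big(1+N(T+1)-N(T)\big)^{d-1},$$
$$\operatorname{dist}(\xi(T),\mathcal U_d^0)\le c\gamma\,h(T+1)^{1-d},$$
*where $c$ depends only on $A,B,K$.*

Theorem 1 is proved in the Appendix.

**Remark 1.** The left-hand sides do not depend on the control, because the control moves $\xi$ only within $\mathcal R$. The bounds therefore apply to nonlinear, event-triggered and even noncausal controllers.

## 5. Synthesis. Tracking with the fewest updates

### 5.1. Problem statement

As in [1], the plant and the reference model are combined into one known system
$$\dot s=As+Bu+Cf,\qquad y=Ds+Ff,\qquad z=Ks. \tag{7}$$
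The output $y$ is measured continuously. The disturbance $f$ is Lebesgue measurable and satisfies $f^{\rm T}Gf\le1$ with $G\succ0$. No bound is imposed on $u$, and internal stability is not required.

A controller *solves the tracking problem* if two conditions hold. First, there is $\gamma$ such that $\limsup_{t\to\infty}|z(t)|\le\gamma$ for all $s(0)$ and all admissible $f$. Second, $z(t)\to0$ when $f\equiv0$.

A finite-dimensional linear time-invariant controller that does this from every initial state of its own is called a *prototype*. Every controller given by [1, Theorem 2] is a prototype.

**Remark 2.** If the target variable involves the controller state $x_c$, then $x_c$ is included in $s$ and $\dot x_c$ in $u$, as in [1, Section 5.2]. A held control then makes $x_c$ piecewise linear.

Let $\mathcal X_\mu$ be the spectral subspace of $\mathbf A$ for the eigenvalues with real part $\mu$. Put
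$$d(\mu)=\sup\{d\mid\mathcal X_\mu\subset\mathcal U_d\},\qquad d^0(\mu)=\sup\{d\mid\mathcal X_\mu\subset\mathcal U^0_d\}.$$

**Statement 3.** *If a prototype exists, then $2\le d^0(\mu)\le d(\mu)\le\infty$ for all $\mu\ge0$. Moreover, there is a matrix $L$ such that $De^{(A-LD)t}$ and $Ke^{(A-LD)t}$ decay exponentially.*

This is essentially Wonham's solvability condition for output regulation [8]. A short proof is given in the Appendix.

The zeros of the plant are defined as follows [8, Chapter 5]. Let $\mathcal W$ be the largest $(A,B)$-controlled invariant subspace in $\mathcal C\cap\ker K$, and let $\mathcal W_0\subset\mathcal W$ be the largest controllability subspace in $\ker K$. Then $\mathcal W\cap\operatorname{range}B\subset\mathcal W_0$. There is a matrix $F_0$ such that $A+BF_0$ leaves both subspaces invariant and is Hurwitz on $\mathcal W_0$. Its eigenvalues on $\mathcal W/\mathcal W_0$ do not depend on $F_0$ and are called the *zeros*.

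### 5.2. Main result

Define
$$\sigma=\max_\mu\frac{\mu}{d(\mu)},\qquad \beta=\max_\mu\frac{\mu}{d^0(\mu)}, \tag{8}$$
where $\mu$ runs over the positive real parts of the eigenvalues of $A$. Here $\mu/\infty=0$, and an empty maximum is zero.

**Theorem 2.** *Suppose that system (7) has a prototype.*

*(a) Let $f\equiv0$. If $\sigma>0$, then for all $s(0)$ outside a proper subspace, every held control with bounded $z$ satisfies*
$$\liminf_{T\to\infty}e^{-\sigma T}N(T)>0 .$$
*If $\beta>0$, the same holds with $e^{-\beta T}/h(T)$ in place of $e^{-\sigma T}N(T)$.*

*(b) There are two causal linear output-feedback controllers, with held control and update instants fixed in advance, that solve the tracking problem. For some $\kappa$, they satisfy, respectively,*
$$N(T)=O(T^\kappa e^{\sigma T})\qquad\text{and}\qquad 1/h(T)=O(T^\kappa e^{\beta T}).$$

*(c) Take any prototype such that no closed-loop eigenvalue with positive real part is a zero of the plant. Let $z_c$ be the target variable under this prototype, started from the zero controller state. Both controllers in (b) can be chosen so that $z(t)-z_c(t)\to0$ for all $s(0)$ and all admissible $f$. In particular, a bound $\limsup z_c^{\rm T}Pz_c\le1$ implies $\limsup z^{\rm T}Pz\le1$ with the same $P$.*

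Theorem 2 is proved in the Appendix. Part (c) preserves the attraction of the cylinder. Its invariance during the transient is not claimed.

By Statement 2 with $d=\infty$, both exponents vanish exactly when $\mathcal X_\mu\subset\mathcal N_\infty+\mathcal R$ for all $\mu>0$. This is an internal model condition of the kind found in [2, 3], and (8) measures the cost of its failure. If $\sigma<\beta$, the optimal count requires hold intervals that are exponentially shorter than the average one.

**Corollary 1.** *If a prototype exists and $\operatorname{rank}KB=\operatorname{rank}B$, then*
$$\sigma=\beta=\tfrac12\max\{\mu>0\mid\mathcal X_\mu\not\subset\mathcal N_\infty+\mathcal R\}.$$

The next two corollaries concern the system
$$\dot x=A_1x+B_1u,\qquad \dot r=\mu r,\qquad z=K_1x-r,\qquad x\in\mathbb R^a,\ r\in\mathbb R^k, \tag{9}$$
where $(A_1,B_1)$ is controllable and $\mu>0$ is not an eigenvalue of $A_1$.

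**Corollary 2.** *Let $k=1$ and $K_1(\lambda I-A_1)^{-1}B_1=[\pi_1\ \dots\ \pi_m]/\det(\lambda I-A_1)\ne0$. Let $a_1$ be the degree of the greatest common divisor of the polynomials $\pi_i$. Let $a_2$ be the least degree of a nonzero polynomial in their real linear span. Then*
$$\sigma=\frac{\mu}{1+a-a_1},\qquad \beta=\frac{\mu}{1+a-a_2}.$$

**Corollary 3.** *Let $k<m\le a$. For generic $(A_1,B_1,K_1)$,*
$$\sigma=\frac{\mu}{1+\lfloor a/k\rfloor},\qquad \beta=\frac{\mu}{1+\lfloor m/k\rfloor}.$$

The corollaries are proved in the Appendix. For a generic square plant (9), Corollary 1 gives $\sigma=\mu/2$ whatever the order. By Corollary 3, a single additional input makes $\sigma$ decrease with the order of the plant.

### 5.3. Computational aspects

The exponents and the controllers are obtained without optimization.

**Algorithm 1.**

1. Compute the subspaces (5) by recursions (2) and (4), and find the exponents (8).
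2. Form the observer (11) and the filters (12) given in the Appendix. They produce the signal (13).
3. On each step of the grid (10), compute the moments of this signal. Reproduce them by jumps during the next step, and add the stabilizing correction, as in Lemma 4.
4. If the exponent $\sigma$ is sought, replace each jump in $\mathcal J$ by a burst.

Bursts use large amplitudes and rely on an exact model. Thus $\sigma$ is the limit when updates are costly, and $\beta$ is the limit when the speed of the actuator is the constraint.

## 6. Examples

### 6.1. State tracking

In [1, Section 6.1], a stable second-order plant with one input follows a reference model with eigenvalues $0.01\pm0.1i$, and $z=x-x_r$. The plant does not contain these modes, so Corollary 1 gives $\sigma=\beta=0.005$.

Hence no fixed sampling period keeps the error bounded for all initial states. On the other hand, $\mathcal C\cap\ker K=\{0\}$, so there are no zeros. By Theorem 2(c), the cylinder found in [1] remains attracting with $O(T^\kappa e^{0.005T})$ updates.

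### 6.2. Output tracking with two inputs

Plant (1) has the transfer function $[\lambda^2\ \ \lambda+1]/\lambda^3$. Corollary 2 gives $\sigma=\mu/4$ and $\beta=\mu/3$, as announced in Section 2.

More generally, take (9) with measured state and a minimal realization of
$$\frac{[\lambda^{a-1}\ \ \ \lambda^{a-2}+1]}{(\lambda+1)^a},\qquad a\ge3 .$$
There are no zeros, so state feedback with feedforward is a prototype. Here $a_1=0$ and $a_2=a-2$, whence $\sigma=\mu/(a+1)$ and $\beta=\mu/3$. The ratio $\beta/\sigma$ is unbounded as $a$ grows.

## 7. Conclusion

For a known linear plant with continuous measurement, unrestricted control amplitude and a solvable tracking problem, the optimal exponents of the number of updates and of the shortest hold interval have been determined. Their difference comes from the almost controllability subspace, whose directions can be reached with a bounded number of updates. The exact polynomial factors and the trade-off between the two exponents remain open.

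## Appendix

Two elementary facts are used repeatedly. Seminorms with the same kernel on a finite-dimensional space are equivalent. A linear combination of functions $t^ie^{\lambda t}$ with $\operatorname{Re}\lambda\ge0$ that tends to zero vanishes identically.

**Proof of Statement 1.** We prove the claim for $\mathcal J_i$ with $2^i$ instants, by induction. The case $i=0$ is trivial.

Write $g\in\mathcal J_{i+1}$ as $g=g_0+\mathbf Ag_1$, where $g_0,g_1\in\mathcal J_i$ depend linearly on $g$ and $\mathbf K\mathbf Ag_1=0$. For small $\tau$, apply the jump $g_0+g_1/\tau$ at time $0$ and the jump $-g_1/\tau$ at time $\tau$. Then
$$g_0+(I-e^{-\mathbf A\tau})g_1/\tau=g+O(\tau|g|).$$
This bounds the first error in the statement, and the second one for $t\ge\tau$, by $O(\tau|g|)$. For $t<\tau$, both $\mathbf Ke^{\mathbf At}(g_0+g_1/\tau)$ and $\mathbf Ke^{\mathbf At}g$ are $O(\tau|g|)$, because $\mathbf K$ annihilates $g_0$, $g_1$ and $\mathbf Ag_1$.

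The two jumps lie in $\mathcal J_i$ and have size $O(|g|/\tau)$. Replace each by a burst of accuracy $\tau^2$. This adds errors $O(\tau|g|)$ and uses $2^{i+1}$ instants in $[0,\tau+\tau^2]$. It remains to take $\tau$ small. ∎

**Proof of Statement 2.** The map $\Phi$ exists because $\mathbf A\mathcal V\subset\mathcal V+\mathcal H$. If $\mathcal G=\mathcal H$, take $\Pi=I$. If $\mathcal G=\mathcal J$, take any linear $\Pi:\mathcal V\to\mathcal N_d$ with $(I-\Pi)\mathcal V\subset\mathcal J$. For $\omega\in\mathcal V$,
$$\Pi(\mathbf A+\Phi)\omega-\mathbf A\Pi\omega=\Phi\omega+(\Pi-I)(\mathbf A+\Phi)\omega+\mathbf A(I-\Pi)\omega .$$
The left side lies in $\mathcal N_{d-1}\subset\mathcal N_1$. The right side lies in $\mathcal H$ in the first case and in $\mathcal J+\mathbf A\mathcal J$ in the second. By (3), this vector belongs to $\mathcal G\cap\mathcal N_{d-1}$.

If $\mathcal G\cap\mathcal N_{d-1}\subset\mathcal N_\infty$, then $\Pi\mathcal V+\mathcal N_\infty$ is an $\mathbf A$-invariant subspace of $\ker\mathbf K$. Hence $\Pi\mathcal V\subset\mathcal N_\infty$, and so $\mathcal N_\infty\subset\mathcal V\subset\mathcal N_\infty+\mathcal R$. ∎

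**Proof of Statement 3.** For $f\equiv0$, write the closed loop of a prototype as $\dot\zeta=M\zeta$, $\xi=E\zeta$. Then $\operatorname{range}(EM-\mathbf AE)\subset\mathcal H$. Let $\mathcal Z$ be the spectral subspace of $M$ for $\operatorname{Re}\lambda\ge0$. Since $z\to0$, we have $\mathbf KE\mathcal Z=\{0\}$, and therefore $E\mathcal Z\subset\mathcal V(\mathcal N_1)$. Also $\mathcal V(\mathcal N_1)=\mathcal V(\mathcal N_2)$, because $\mathcal H\subset\mathcal N_1$.

Modulo $\mathcal R$, the map $E$ is onto and intertwines $M$ with $\mathbf A$. Thus $\mathcal X_\mu\subset E\mathcal Z+\mathcal R\subset\mathcal U_2^0$ for $\mu\ge0$. The inequality $d^0\le d$ follows from $\mathcal U_d^0\subset\mathcal U_d$.

Let $\mathcal O$ be the part of the unobservable subspace of $(D,A)$ corresponding to $\operatorname{Re}\lambda\ge0$. A closed-loop motion with $s(0)\in\mathcal O$ and zero controller state has $y\equiv0$ and $u\equiv0$. Since $z\to0$, we get $K\mathcal O=\{0\}$. The pair induced by $(D,A)$ on $\mathbb R^n/\mathcal O$ is detectable, and any lift of a stabilizing observer gain is a suitable $L$. ∎

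In Lemmas 1 and 2, $\xi$ is a motion of $\dot s=As+Bu$ under a held control.

**Lemma 1.** *If $t$ lies in an interval of length $h\le1$ on which $u$ is constant and $|z|\le\gamma$, then $\operatorname{dist}(\xi(t),\mathcal N_d)\le c\gamma h^{1-d}$ for $1\le d\le p$.*

*Proof.* Rescale the interval to $[0,1]$. Each component of $z$ then solves a monic linear equation of order $p$ whose coefficients are continuous in $h\in[0,1]$. The maximum modulus of a solution depends continuously on $h$, on a point $\theta\in[0,1]$, and on the vector of derivatives of orders $0,\dots,p-1$ at $\theta$. It is positive when this vector has unit length, so by compactness it is bounded below there. Hence $|\mathbf K\mathbf A^i\xi(t)|\le c\gamma h^{-i}$ for $i<p$. ∎

**Lemma 2.** *Let $\mathcal M$ be a subspace. If $\operatorname{dist}(\xi(t),\mathcal M)\le\delta$ on $[T,T+1]$, then $\operatorname{dist}(\xi(T),\mathcal V(\mathcal M)+\mathcal R)\le c\delta$, where $c$ depends only on $A,B,\mathcal M$.*

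*Proof.* Fix a smooth $\psi\ge0$ with unit integral and compact support in $(0,1)$, so close to $0$ that $\Theta=\int\psi(\tau)e^{\mathbf A\tau}d\tau$ is invertible. Put
$$\xi_j=(-1)^j\int\psi^{(j)}(\tau)\,\xi(T+\tau)\,d\tau,\qquad 0\le j\le p.$$
Then $\operatorname{dist}(\xi_j,\mathcal M)\le c\delta$, and integration by parts gives $\xi_{j+1}-\mathbf A\xi_j\in\mathcal H$.

The seminorm $\operatorname{dist}(x,\mathcal M)+\operatorname{dist}(\mathbf Ax,\mathcal V^i+\mathcal H)$ has kernel $\mathcal V^{i+1}$. By induction on $i$, we obtain $\operatorname{dist}(\xi_j,\mathcal V^i)\le c\delta$ for $i+j\le p$. In particular, $\operatorname{dist}(\xi_0,\mathcal V(\mathcal M))\le c\delta$. Finally, $\xi_0-\Theta\xi(T)\in\mathcal R$, and $\mathcal V(\mathcal M)+\mathcal R$ is invariant under $\Theta^{-1}$. ∎

**Lemma 3.** *For a finite-dimensional space of real-analytic vector functions on $[0,1]$, there is $c$ such that $\max_{[0,1]}|Y|\le c\sup_\Omega|Y|$ for all $Y$ in the space and all sets $\Omega\subset[0,1]$ of measure at least $1/2$.*

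*Proof.* Otherwise there are functions of unit maximum that converge uniformly to some $Y\neq0$ and whose suprema over such sets tend to zero. Every set $\{|Y|\le\varepsilon\}$ then has measure at least $1/2$, and so does the zero set of $Y$. This contradicts analyticity. ∎

**Proof of Theorem 1.** The second inequality follows from Lemmas 1 and 2 with $\mathcal M=\mathcal N_d$.

For the first, put $\nu=1+N(T+1)-N(T)$ and $\delta=\gamma\nu^{d-1}$. The updates cut $[T,T+1]$ into at most $\nu$ pieces. Those shorter than $1/(2\nu)$ have total length at most $1/2$. By Lemma 1, $\operatorname{dist}(\xi(t),\mathcal N_d)\le c\delta$ on a set $\Omega$ of measure at least $1/2$.

It remains to control $\xi$ on the short pieces. Put $\mathcal S=\mathcal J+\mathbf A\mathcal J$. By (3), $\mathbf K$ is injective on a complement of $\mathcal J$ in $\mathcal S$. Choose $L_1$ so that $\mathbf A_1=\mathbf A+L_1\mathbf K$ vanishes on this complement. Then $\mathbf A_1\mathcal S\subset\mathcal S$. All jumps lie in $\mathcal S$, so
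$$\xi(t)\equiv e^{\mathbf A_1(t-T)}\xi(T)-\int_T^te^{\mathbf A_1(t-\tau)}L_1z(\tau)\,d\tau\pmod{\mathcal S}.$$
The integral is $O(\gamma)$. Let $Q$ be the orthogonal projector onto $(\mathcal N_d+\mathcal S)^\perp$. The function $Qe^{\mathbf A_1(t-T)}\xi(T)$ is $O(\delta)$ on $\Omega$, and hence on all of $[T,T+1]$ by Lemma 3.

Thus $|Q\xi(t)|+|\mathbf K\xi(t)|\le c\delta$ throughout this interval. By (3), the kernel of this seminorm is $(\mathcal N_d+\mathcal S)\cap\mathcal N_1=\mathcal N_d+\mathcal J$. Lemma 2 with $\mathcal M=\mathcal N_d+\mathcal J$ completes the proof. ∎

The next lemma converts a distributed input into updates. Denote by $\xi^u$ the motion under a held control $u$ with $s(0)=0$ and $f\equiv0$.

**Lemma 4.** *Fix $\mathcal G\in\{\mathcal H,\mathcal J\}$, numbers $\rho,\kappa\ge0$, and an integer $q\ge2$. Consider measurable, locally bounded signals $g(t)\in\mathcal H$ and $b=\sum_{d=2}^qb_d$ with*
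$$b_d(t)\in\mathcal G\cap\mathcal N_{d-1},\qquad |b_d(t)|=O(t^\kappa e^{\rho dt}),\qquad |g(t)|=O(t^\kappa).$$
*There is a causal linear map from $(b,g)$ to held controls, with fixed update instants, such that*
$$\mathbf K\Big(\xi^u(t)-\int_0^te^{\mathbf A(t-\tau)}\big(b(\tau)+\mathbf Ag(\tau)\big)\,d\tau\Big)\to0 .$$
*It satisfies $N(T)=O(T^{\kappa+2}e^{\rho T})$. If $\mathcal G=\mathcal H$, it also satisfies $1/h(T)=O(T^{\kappa+1}e^{\rho T})$.*

*Proof.* Use the grid
$$t_0=0,\qquad t_{j+1}=t_j+h_j,\qquad h_j=(1+t_j)^{-\kappa-1}e^{-\rho t_j}. \tag{10}$$
Then $t_j\to\infty$, $h_j\to0$ and $c\le h_{j+1}/h_j\le1$. Let $\|\cdot\|_j$ denote the supremum over $I_j=[t_j,t_{j+1})$. The assumptions give $h_j^d\|b_d\|_j\to0$ and $h_j\|g\|_j\to0$.

*Matching moments.* Take the nodes $\tau_l=t_{j+1}+lh_{j+1}/q$, $0\le l<q$, and their Lagrange polynomials $\ell_l$. On $I_j$ we have $\ell_l=O(1)$ and $\ell_l'=O(1/h_j)$. At time $\tau_l$, apply the jump
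$$w_l=\int_{I_j}\big(\ell_l(\tau)b(\tau)-\ell_l'(\tau)g(\tau)\big)\,d\tau\in\mathcal G,$$
which depends only on the past. Let $e_j(t)\in\mathcal R$ be the response to these $q$ jumps minus the response to the restriction of $b+\mathbf Ag$ to $I_j$.

Interpolation at the nodes reproduces $\tau\mapsto e^{\mathbf A(t_{j+2}-\tau)}$ on $I_j$ with error $O(h_j^q)$, and its derivative with error $O(h_j^{q-1})$. Therefore
$$|e_j(t_{j+2})|=O\big(h_j^{q+1}\|b\|_j+h_j^q\|g\|_j\big)=o(h_j).$$
For $x\in\mathcal N_{d-1}$ and small $t$, we have $|\mathbf Ke^{\mathbf At}x|=O(t^{d-1}|x|)$. Together with $\mathcal H\subset\mathcal N_1$, this gives
$$\sup_{[t_j,t_{j+2}]}|\mathbf Ke_j|=O\Big(\sum_dh_j^d\|b_d\|_j+h_j\|g\|_j\Big)=o(1).$$

*Bursts.* If $\mathcal G=\mathcal J$, replace each $w_l$ by a burst of accuracy $h_{j+1}^q/(2q)$. Each burst ends before the next node. Since $|w_l|=o(h_j^{1-q})$, the additional errors are $o(h_j)$, and both estimates persist. All jumps now lie in $\mathcal H$.

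*Correction.* Choose $\Psi:\mathcal R\to\mathcal H$ such that $\mathbf A+\Psi$ is Hurwitz on $\mathcal R$. At time $t_j$, add the jump $h_j\Psi\delta_j$, where
$$\delta_0=\delta_1=0,\qquad \delta_{j+1}=e^{\mathbf Ah_j}(I+h_j\Psi)\delta_j+e_{j-1}(t_{j+1}).$$
The total state error on $I_j$ is then
$$e_j(t)+e_{j-1}(t)+e^{\mathbf A(t-t_j)}(I+h_j\Psi)\delta_j .$$
In a Lyapunov norm for $\mathbf A+\Psi$, we have $\|\delta_{j+1}\|\le(1-ch_j)\|\delta_j\|+o(h_j)$ for large $j$. Since $\sum h_j=\infty$, it follows that $\delta_j\to0$. This proves the convergence.

Each step contains at most $q2^n+1$ updates. If $\mathcal G=\mathcal H$, the update instants in $I_j$ are spaced by $h_j/q$. The bounds on $N(T)$ and $h(T)$ now follow from (10). ∎

**Proof of Theorem 2.**

*(a)* Let $\mu$ attain the maximum defining $\sigma$, and put $d=d(\mu)$. Then $d<p$, because the chains (5) are constant from index $p$ onward. The map induced by $\mathbf A$ on $\mathbb R^p/\mathcal U_{d+1}$ has a nonzero spectral subspace with real part $\mu$.

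Since $\mathcal H\subset\mathcal U_{d+1}$, the component of $\xi(0)$ in that spectral subspace depends only on $s(0)$, and it is nonzero outside a proper subspace. For such $s(0)$ we have $\operatorname{dist}(\xi(T),\mathcal U_{d+1})\ge ce^{\mu T}$. Theorem 1 gives $(1+N(T+1))^d\ge ce^{\mu T}$. The same argument with $\mathcal U^0_{d^0(\mu)+1}$ gives the claim for $\beta$.

*(b)* Use the first choice in (6) with $\rho=\sigma$, or the second with $\rho=\beta$. For $\mu>0$, let $d_\mu$ be $d(\mu)$ or $d^0(\mu)$ accordingly, and put $d_0=2$. With $L$ from Statement 3, form the observer
$$\dot{\hat s}=A\hat s+Bu+L\eta,\qquad \eta=y-D\hat s,\qquad \hat s(0)=0. \tag{11}$$
The error $\tilde s=s-\hat s$ and the signal $\eta=D\tilde s+Ff$ do not depend on $u$. Both $K\tilde s$ and $\eta$ have ultimate bounds independent of $s(0)$ and $f$, and both tend to zero when $f\equiv0$.

Let $\mu$ run over the nonnegative real parts of the uncontrollable eigenvalues of $A$, that is, of the eigenvalues of $\mathbf A$ on $\mathbb R^p/\mathcal R$. Take $\Phi_\mu,\Pi_\mu$ from Statement 2 with $d=d_\mu$. Let $\mathcal Y_\mu$ be the spectral subspace of $\mathbf A+\Phi_\mu$ in $\mathcal V(\mathcal M_{d_\mu})$ for the uncontrollable eigenvalues with real part $\mu$.

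The quotient map modulo $\mathcal R$ intertwines $\mathbf A+\Phi_\mu$ with $\mathbf A$. Since $\mathcal X_\mu\subset\mathcal V(\mathcal M_{d_\mu})+\mathcal R$, it follows that $\mathcal X_\mu\subset\mathcal Y_\mu+\mathcal R$. Hence $\mathbb R^p=\mathcal Y_-+\sum_\mu\mathcal Y_\mu$, where $\mathcal Y_-$ is the sum of $\mathcal R$ and the stable subspace of $\mathbf A$.

Choose $\Phi_-:\mathcal Y_-\to\mathcal H$ that makes $\mathbf A+\Phi_-$ Hurwitz on $\mathcal Y_-$. Choose linear maps $\Gamma_-$ and $\Gamma_\mu$, with values in $\mathcal Y_-$ and $\mathcal Y_\mu$, such that $(L\eta,0)=\Gamma_-\eta+\sum_\mu\Gamma_\mu\eta$. Run the filters
$$\dot\omega_-=(\mathbf A+\Phi_-)\omega_-+\Gamma_-\eta,\qquad \dot\omega_\mu=(\mathbf A+\Phi_\mu)\omega_\mu+\Gamma_\mu\eta \tag{12}$$
from zero. Then $\omega_-$ is bounded and $|\omega_\mu|=O(t^pe^{\mu t})$.

The vector $\omega=\omega_-+\sum_\mu\Pi_\mu\omega_\mu$ satisfies $\mathbf K\omega=\mathbf K\omega_-$ and $\dot\omega=\mathbf A\omega+(L\eta,0)+b$, where
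$$b=\Phi_-\omega_-+\sum_\mu(\Pi_\mu-I)\Gamma_\mu\eta+\sum_\mu\big(\Pi_\mu(\mathbf A+\Phi_\mu)-\mathbf A\Pi_\mu\big)\omega_\mu . \tag{13}$$
The first term and the first sum are bounded and lie in $\mathcal G\subset\mathcal N_1$. In the last sum, the term with index $\mu$ lies in $\mathcal G\cap\mathcal N_{d_\mu-1}$. If $d_\mu<\infty$, then $\mu\le\rho d_\mu$. If $d_\mu=\infty$, the term lies in $\mathcal N_\infty$ and does not affect the output, so we omit it.

Lemma 4 therefore applies with $g=0$. Since
$$(\hat s,u)-\omega=\xi^u-\int_0^te^{\mathbf A(t-\tau)}b(\tau)\,d\tau,$$
the resulting held control gives $z=K\tilde s+\mathbf K\omega_-+o(1)$. It solves the tracking problem at the stated rate.

*(c)* Let the controller also simulate the prototype. The simulation uses $\dot{\hat s}_c=A\hat s_c+Bu_c+L\eta$ with $\hat s_c(0)=0$, and the prototype computes $u_c$ from the measurement $D\hat s_c+\eta$. Then $\hat s_c+\tilde s$ is exactly the plant state under the prototype, so $z_c=K\hat s_c+K\tilde s$.

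Put $(s^0,u^0)=\omega_-+\sum_\mu\omega_\mu$. By (12), $\dot s^0=As^0+Bu^0+L\eta$ and $Ks^0=\mathbf K\omega_-$. The difference $\Delta=\hat s_c-s^0$ obeys
$$\dot\Delta=A\Delta+B(u_c-u^0),\qquad \Delta(0)=0.$$
We show that the output $K\Delta$ can also be produced by a polynomially bounded input.

Collect the states of the simulation and of (12) into one vector $\chi$, and write
$$\dot\chi=M\chi+M_0\eta,\qquad \Delta=S\chi,\qquad u_c-u^0=V\chi+V_0\eta .$$
Then $SM=AS+BV$ and $SM_0=BV_0$. Restrict $M$ to the invariant subspace $S^{-1}\mathcal C$, which contains $\operatorname{range}M_0$. Let $Q$ be the spectral projector of this restriction for $\operatorname{Re}\lambda>0$.

When $\eta\equiv0$, every motion has $KS\chi=K\hat s_c-\mathbf K\omega_-\to0$. Thus $KSQ=0$. The range of $SQ$ is controlled invariant, so it lies in $\mathcal W$. Furthermore,
$$\operatorname{range}\big(SMQ-(A+BF_0)SQ\big)\subset\mathcal W\cap\operatorname{range}B\subset\mathcal W_0 .$$
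Modulo $\mathcal W_0$, the map $S$ therefore intertwines $M$ on $\operatorname{range}Q$ with $A+BF_0$ on $\mathcal W/\mathcal W_0$.

The eigenvalues of the first of these maps are closed-loop eigenvalues of the prototype. Indeed, the unstable filters in (12) contribute only uncontrollable eigenvalues of $A$, which belong to every closed loop. By hypothesis the two spectra are disjoint, so the intertwining map is zero. Hence $\operatorname{range}SQ\subset\mathcal W_0$.

The vector $\chi^-=(I-Q)\chi$ is polynomially bounded. The solution of
$$\dot\zeta=(A+BF_0)\zeta+SQM_0\eta,\qquad \zeta(0)=0,$$
lies in $\mathcal W_0$ and is bounded. For $\Delta'=S\chi^-+\zeta$, direct substitution gives
$$\dot\Delta'=A\Delta'+Bv,\qquad v=V\chi^-+V_0\eta+F_0\zeta,\qquad \Delta'(0)=0,\qquad K\Delta'=K\Delta .$$
The input $v$ is causal and polynomially bounded. Apply Lemma 4 to the signal $b$ from (b) and to $g=(0,v)$, increasing $\kappa$ if necessary. Then
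$$z=K\tilde s+\mathbf K\omega_-+K\Delta+o(1)=z_c+o(1).\qquad∎$$

**Proof of Corollary 1.** The rank condition gives $\mathcal J=\mathcal H$ and $\mathcal H\cap\mathcal N_2=\{0\}\times\ker B\subset\mathcal N_\infty$. By Statement 2, $\mathcal U_d=\mathcal U_d^0=\mathcal N_\infty+\mathcal R$ for $d\ge3$. Statement 3 completes the proof. ∎

For system (9) we have $\mathcal R=\{r=0\}$. Only the real part $\mu$ contributes to (8), and a subspace in (5) contains $\mathcal X_\mu$ if and only if it equals $\mathbb R^p$.

**Proof of Corollary 2.** Assign to $\xi$ the polynomial
$$\pi_\xi(\lambda)=\lambda(\lambda-\mu)\det(\lambda I-A_1)\,\mathbf K(\lambda I-\mathbf A)^{-1}\xi,$$
of degree at most $a+1$. This linear map has kernel $\mathcal N_\infty\subset\mathcal R$. The condition $\xi\in\mathcal N_d$ means $\deg\pi_\xi\le a+1-d$. For $\xi\in\mathcal N_1$ we have $\pi_{\mathbf A\xi}=\lambda\pi_\xi$.

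The image of $\mathcal H$ is spanned by the polynomials $(\lambda-\mu)\pi_i$. By (2), the image of $\mathcal J$ is generated from it by linear combinations and by multiplications by $\lambda$ that keep the degree at most $a$. Euclid's algorithm uses only these operations. Hence the image of $\mathcal J$ consists of all multiples of $(\lambda-\mu)\gcd(\pi_1,\dots,\pi_m)$ of degree at most $a$.

Let $\varpi$ be a nonzero polynomial of least degree in the image of $\mathcal G$, and put $d=a+2-\deg\varpi$. Thus $d=1+a-a_1$ for $\mathcal J$ and $d=1+a-a_2$ for $\mathcal H$. The subspace $\mathcal N_d$ is described by $\deg\pi_\xi<\deg\varpi$, so $\mathcal G\cap\mathcal N_d\subset\mathcal N_\infty$. Statement 2 gives $\mathcal V(\mathcal M_{d+1})+\mathcal R=\mathcal R\ne\mathbb R^p$.

For $\mathcal G=\mathcal H$, division by $\varpi$ with remainder shows that $\mathbf A\mathcal N_d\subset\mathcal N_d+\mathcal H$ and $\mathcal N_d+\mathcal R=\mathbb R^p$. So $\mathcal U_d^0=\mathbb R^p$, and consequently $\mathcal U_1=\mathbb R^p$. For $\mathcal G=\mathcal J$, division gives $\mathcal N_d+\mathcal J=\mathcal N_1$, so $\mathcal U_d=\mathcal U_1=\mathbb R^p$. ∎

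**Proof of Corollary 3.** Let $O_j$ be the matrix with block rows $K_1A_1^i$, $0\le i<j$. Generically, all $O_j$ and $O_jB_1$ have maximal rank. Since $m>k$, the matrix
$$\begin{bmatrix}A_1-\lambda I&B_1\\K_1&0\end{bmatrix}$$
generically has full row rank for all complex $\lambda$, so there are no zeros [11]. As $K_1B_1$ is onto, $\ker K_1$ is controlled invariant. In the absence of zeros it is a controllability subspace, and therefore $\mathcal J=\mathcal R\cap\mathcal N_1$.

The map $(x,u)\mapsto(K_1x,\,A_1x+B_1u)$ is onto, and so is $O_{d-1}$ when $k(d-1)\le a$. Hence $\mathcal N_d+\mathcal R=\mathbb R^p$ for $d\le1+\lfloor a/k\rfloor$.

For $d=1+\lfloor m/k\rfloor$, the matrix $O_{d-1}B_1$ is onto. Then $\mathbf A\mathcal N_d\subset\mathcal N_d+\mathcal H$, and so $\mathcal U^0_d=\mathbb R^p$.

For $d=2+\lfloor m/k\rfloor$, we have $\dim(\mathcal H\cap\mathcal N_{d-1})<k$. Suppose that $\mathcal U_d^0=\mathbb R^p$. Then $\mathbf A+\Phi$ on $\mathcal V(\mathcal N_d)$ has the quotient $\mu I_k$, and hence has $k$ independent eigenvectors for $\mu$. Since $\Phi$ takes values in $\mathcal H\cap\mathcal N_{d-1}$, it annihilates some such eigenvector $\xi\ne0$. But $\mathbf A\xi=\mu\xi$ and $\mathbf K\xi=0$ force $\xi=0$. This contradiction proves the formula for $\beta$.

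For $d=1+\lfloor a/k\rfloor$, we have $\mathcal N_d+\mathcal J=(\mathcal N_d+\mathcal R)\cap\mathcal N_1=\mathcal N_1$. Hence $\mathcal U_d=\mathcal U_1=\mathbb R^p$.

For $d=2+\lfloor a/k\rfloor$, the rows of $O_{d-1}$ are dependent. So there is a nonzero polynomial row $\vartheta(\lambda)=\sum_{i\le d-2}\vartheta_i\lambda^i$ with $\sum_i\vartheta_iK_1A_1^i=0$. Take one of least degree. Then $\vartheta(\mu)\ne0$, since otherwise the invertible factor $A_1-\mu I$ could be cancelled. Every $\xi\in\mathcal N_d$ satisfies
$$0=\sum_i\vartheta_i\mathbf K\mathbf A^{i+1}\xi=-\mu\,\vartheta(\mu)\,r .$$
Thus $\mathcal U_d\subset\mathcal N_d+\mathcal R\ne\mathbb R^p$, which proves the formula for $\sigma$. ∎

## References

1. A. A. Peregudin, Method of attractive cylinders. Solution for a general linear tracking problem, arXiv:2004.03923, 2020 (in Russian).
2. G. F. Franklin, A. Emami-Naeini, Design of ripple-free multivariable robust servomechanisms, *IEEE Trans. Automat. Control* 31, 1986.
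3. Y. Yamamoto, A function space approach to sampled data control systems and tracking problems, *IEEE Trans. Automat. Control* 39, 1994.
4. L. Wang, L. Marconi, C. M. Kellett, Robust implementable regulator design of general linear systems, arXiv:2102.13413, 2021.
5. M. S. Sarafraz, A. V. Proskurnikov, M. S. Tavazoei, P. Mohajerin Esfahani, Robust output regulation: optimization-based synthesis and event-triggered implementation, arXiv:2003.12786, 2020.
6. A. Garulli, A. Giannitrapani, M. Leomanni, Minimum switching control for systems of coupled double integrators, *Automatica* 60, 2015.
7. F. Colonius, U. Helmke, Entropy of controlled invariant subspaces, *Z. Angew. Math. Mech.* 94, 2014.
8. W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*, 3rd ed., Springer, 1985.
9. J. C. Willems, Almost invariant subspaces: an approach to high gain feedback design. Part I, *IEEE Trans. Automat. Control* 26, 1981.
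10. C. de Boor, *A Practical Guide to Splines*, Springer, 1978.
11. E. J. Davison, S. H. Wang, Properties and calculation of transmission zeros of linear multivariable systems, *Automatica* 10, 1974.
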